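# Effective block size in precision matrix estimation under relative spectral loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Gaussian observations are needed to estimate a $p\times p$ precision matrix with small relative error in every direction. Suppose that the precision matrix, or the covariance matrix, vanishes outside a known graph $G$ and has eigenvalues in $[1/\kappa,1]$, where $\kappa\ge2$. For every $G$ and $\kappa$, the minimax risk from $n$ observations is shown to be $\min\{1,\sqrt{b/n}\}$ up to a factor $O(\log^5p)$, and a polynomial-time estimator attains this bound. The effective block size $b=b(G,\kappa)$ is defined through the subtrees of $G$. As $\kappa$ increases, it grows from the order of the maximum degree to the size $k$ of the largest connected component. Once $\kappa\ge k^2$, block-diagonal regularization is minimax up to a constant, so zeros inside the blocks do not improve the rate. For precision graphs and $\kappa\ge k^2$, we also solve the problem in which the graph belongs to an arbitrary family closed under relabeling. The rate is then $\min\{1,\sqrt{(k+\ell\log(ep/\ell))/n}\}$ up to a constant, where $\ell$ is the maximum leaf number of the family.

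*Keywords:* Precision matrix estimation, block-diagonal structure, condition number, minimax rate, reversible Markov chain.

## 1. Introduction

A discriminant rule or a portfolio uses the precision matrix $\Theta=\Sigma^{-1}$ through its quadratic forms. One therefore wants an estimator that reproduces all of these forms up to a factor close to one, even when the dimension $p$ far exceeds the sample size $n$. Yang et al. (2023) proposed block-diagonal (BD) regularization for this regime. They screen for a small group of correlated variables, estimate its block, and discard all other correlations. Their consistency theorem assumes a sparse covariance matrix with bounded eigenvalues. It leaves open whether small blocks are necessary, or whether another sparse pattern would serve equally well.

Existing minimax theory in the spectral norm largely treats the eigenvalue bounds as constants. This is so for bandable covariance matrices (Cai et al., 2010), sparse covariance matrices (Cai and Zhou, 2012), sparse precision matrices (Cai et al., 2016) and a hidden spiked block (Cai et al., 2015). For a known covariance pattern of maximum degree $d$, Levina and Vershynin (2012) obtained the error $\|\Sigma\|\sqrt{d/n}$ up to logarithms. Devijver and Gallopin (2018) studied the selection of blocks under Hellinger loss.

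Strongly dependent variables, however, produce ill-conditioned matrices. Misra et al. (2020) and Kelner et al. (2020) recovered graphs without eigenvalue bounds. Kelner et al. (2021) built preconditioners that are accurate on sparse vectors when the graph has small treewidth. Chen and Sanz-Alonso (2024) made $\|\hat\Theta-\Theta\|/\|\Theta\|$ small for ill-conditioned Gaussian processes from polylogarithmically many observations. These guarantees do not control all quadratic forms in relative terms. Franks et al. (2021) obtained such control for Kronecker products. We know of no characterization for general zero patterns.

This paper gives one. For a known graph $G$ and condition number $\kappa\ge2$, the required Gaussian sample size is, up to logarithmic factors, a combinatorial quantity $b(G,\kappa)$. The result has three consequences. First, for bounded $\kappa$, a sample of size $d\,\mathrm{polylog}(p)$ suffices for every known precision graph of degree $d$. Second, the price of ill-conditioning depends on the geometry of the graph: it is $\sqrt\kappa$ on a long band and $\kappa$ on a regular graph of large girth. Third, when $\kappa\ge k^2$, a connected graph on $k$ vertices is as difficult as the complete graph. Without eigenvalue bounds, small diagonal blocks are thus the only zero pattern that permits consistency in this loss with $n\ll p$.

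For precision graphs with $\kappa\ge k^2$, we also find the exact order of the cost of locating the blocks. For forests, plain correlation screening achieves it when $p\ge\ell^2$.

Several ingredients are borrowed. The estimator combines weighted score matching (Hyvärinen, 2005; Zhang and Zou, 2014) or generalized least squares (Anderson, 1973) with a decreasing sequence of ridges, as in Li et al. (2013). Its analysis draws on local inversion (Wiesel and Hero, 2012), the IMS localization identity (Simon, 1983) and the Varopoulos–Carne bound (Carne, 1985). The lower bounds place a common factor inside a tree, and the resulting accumulation of errors is familiar from factor models (Fan et al., 2008). The main new step is a variance bound obtained by averaging over the blocks swept out by a random walk.

Section 2 presents the estimators and the theorems. Section 3 evaluates the rates in examples, Section 4 treats discriminant analysis, and Section 5 contains a discussion. All proofs are in the Appendix.

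## 2. Methodology

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. The letters $c,C$ denote positive absolute constants. Graphs have vertex set $\{1,\dots,p\}$ with $p\ge2$. For a vertex set or subgraph $T$, the set $N[T]$ consists of its vertices and their neighbours. The maximum degree is $d$, and the largest component has $k$ vertices. The space $\mathcal L_G$ consists of the symmetric matrices whose off-diagonal entries vanish outside the edges of $G$.

The relative spectral loss is the truncated Thompson metric
$$\delta(A,B)=\min\{1,\|\log(B^{-1/2}AB^{-1/2})\|\},$$
with $\delta(A,B)=1$ if $A$ is not positive definite. For $t<1$, the inequality $\delta(A,B)\le t$ means $e^{-t}B\preceq A\preceq e^tB$. The loss is invariant under congruence and inversion, so estimating $\Theta$ and estimating $\Sigma$ are the same problem.

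### 2.1. Block-diagonal Regularization and Effective Block Size

For a partition $Q$ of the variables, let $\mathcal B_Q(A)$ retain the entries of $A$ within the cells of $Q$ and set the others to zero. The BD estimator is $\mathcal B_Q(S)^{-1}$, where $S=n^{-1}\sum_iX_iX_i^\top$.

Define the *cost* of a rooted tree $T$ by
$$w(T)=\min\Big\{\sum_{e\in T}\frac1{r_e}\Big\},$$
where the minimum is over edge lengths $r_e>0$ that place every vertex within distance one of the root. A single vertex costs zero. In general $|T|-1\le w(T)\le(|T|-1)^2$, and by Cauchy–Schwarz a tree of depth $h$ costs at least $h^2$. The *effective block size* is
$$b(G,\kappa)=\max\{|N[T]|:\ T\text{ a rooted subtree of }G,\ w(T)\le\kappa\}.\tag{1}$$
The bounds on $w$ give
$$\max\{d+1,\min(k,\sqrt\kappa)\}\le b(G,\kappa)\le\min\{k,(d+1)(\kappa+1)\}.\tag{2}$$

Algorithm 1 estimates the sparse matrix $\Omega$, which is $\Theta$ in the *precision model* and $\Sigma$ in the *covariance model*. It does not need the value of $b$.

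**Algorithm 1** Ridge continuation

**Require:** $G$ and $\kappa<\infty$. Put $J=\lceil\log_2\kappa\rceil$, $t_0=1+\lceil\log_2p\rceil$ and $K=I$. Split the sample into batches of size $m=\lfloor n/\{(J+1)(t_0+1)\}\rfloor$.

**Ensure:** For $j=0,\dots,J$, carry out the following steps, and return the last $\hat\Omega$.

1. Compute the sample covariance matrices $S_0,\dots,S_{t_0}$ of unused batches.
2. In the precision model, start from $\Omega_0=0$. For $t=1,\dots,t_0$, find $\Omega_t\in\mathcal L_G$ such that
$$\operatorname{tr}\{(\Omega_t-\Omega_{t-1})S_0\Delta K^{-1}\}=\operatorname{tr}\{(I-\Omega_{t-1}S_t)\Delta K^{-1}\}\quad\text{for all }\Delta\in\mathcal L_G,\tag{3}$$
and put $\hat\Omega=\Omega_{t_0}$. In the covariance model, let $\hat\Omega\in\mathcal L_G$ minimize $\|K^{-1/2}(S_0-\hat\Omega)K^{-1/2}\|_F$.
3. Replace $K$ by $\hat\Omega+2^{-j-1}I$.

If a step is undefined, return $I$.

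### 2.2. Screening for Unknown Blocks

Let $\mathcal G$ be a family of graphs that is closed under relabeling and contains a graph with an edge. Let $k$ be its largest component size, and put
$$\ell=\max\{|N[T]\setminus T|:\ T\text{ a subtree of some }G\in\mathcal G\}.$$
For $k\ge3$ this is the maximum leaf number, that is, the largest number of leaves of a subtree.

A candidate is a positive definite $\Theta'\in\bigcup_{G\in\mathcal G}\mathcal L_G$. Write $\Sigma'$ for its inverse and $Q(\Theta')$ for the partition into components of its nonzero pattern. Its screening statistic is
$$\varrho(\Theta')=\max\{\delta(S_{UU},\Sigma'_{UU}):\ U\in Q(\Theta')\text{ or }|U|\le18\ell\}.\tag{4}$$
We choose a candidate whose statistic is within $n^{-1/2}$ of the infimum, and use the BD estimator with its partition.

### 2.3. Minimax Properties

**Assumption 1 (Gaussian Sampling)** The observations $X_1,\dots,X_n$ are independent $N(0,\Sigma)$.

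**Assumption 2 (Zero Pattern)** $\Omega\in\mathcal L_G$.

**Assumption 3 (Eigenvalue Range)** $\kappa^{-1}I\preceq\Omega\preceq I$ for a given $\kappa\ge2$. When $\kappa=\infty$, we only require $\Omega$ to be positive definite.

An unknown mean costs one observation. Any known eigenvalue interval reduces to Assumption 3 by scaling. Let $\mathfrak R_n(G,\kappa)=\inf_{\hat\Theta}\sup\mathrm E\,\delta(\hat\Theta,\Theta)$ be the minimax risk under Assumptions 1–3. Define $\mathfrak R_n(\mathcal G,\kappa)$ by also taking the supremum over $G\in\mathcal G$.

**Theorem 1 (Minimax Rate for a Known Graph)** In both models, for every $G$, $n\ge1$ and $\kappa\in[2,\infty]$,
$$c\min\Big\{1,\sqrt{\frac{b(G,\kappa)+\log p}{n}}\Big\}\le\mathfrak R_n(G,\kappa)\le C(\log p)^5\sqrt{\frac{b(G,\kappa)}n}.$$
The upper bound is attained by Algorithm 1 if $\kappa<k^2$, and otherwise by the BD estimator on the components of $G$.

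Theorem 1 says that, up to logarithms, every zero pattern behaves like a block-diagonal pattern with blocks of size $b$. The constants depend on neither the graph nor the condition number.

**Theorem 2 (Optimality of BD Regularization)** In both models, if $\kappa\in[\max(2,k^2),\infty]$, then
$$\mathfrak R_n(G,\kappa)\asymp\min\Big\{1,\sqrt{\frac{k+\log p}n}\Big\},$$
and the BD estimator on the components of $G$ attains this rate.

In this range, uniform consistency is possible if and only if $k+\log p=o(n)$, however sparse the components are.

**Theorem 3 (Minimax Rate for Unknown Blocks)** In the precision model, let $\mathcal G$ be as in Section 2.2 and $\kappa\in[k^2,\infty]$. Then
$$\mathfrak R_n(\mathcal G,\kappa)\asymp\min\Big\{1,\sqrt{\frac{k+\ell\log(ep/\ell)}n}\Big\},$$
and the BD estimator screened by (4) attains this rate.

Specifying a block takes about $k\log(ep/k)$ bits. Theorem 3 shows that the logarithm is paid only for the leaves. Minimizing (4) is an exhaustive search, but forests admit a fast alternative: the components of the thresholded correlation matrix, as in Witten et al. (2011) and Mazumder and Hastie (2012).

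**Theorem 4 (Correlation Screening for Forests)** In the precision model with $\kappa=\infty$, suppose that $\mathcal G$ consists of forests. Join two variables when their absolute sample correlation exceeds $C_1\sqrt{\log p/n}$, for a suitable absolute constant $C_1$. Let $Q$ be the resulting partition into components. With probability at least $1-1/p$,
$$\delta(\mathcal B_Q(S)^{-1},\Theta)\le C\sqrt{(k+\ell\log p)/n}.$$

The lower bounds in this paper also hold with probability bounded away from zero. Hence this rate is optimal when $p\ge\ell^2$.

## 3. Examples

**Bands.** Join $i$ and $j$ when $|i-j|\le s$. A tree of cost at most $\kappa$ has depth at most $\sqrt\kappa$, and the path $1,1+s,1+2s,\dots$ shows that this bound is of the right order. Thus $b\asymp\min\{p,s\sqrt\kappa\}$. The case $s=1$ shows that the exponent in the condition $\kappa\ge k^2$ cannot be reduced.

**Regular graphs.** Let $G$ be $d$-regular with $d\ge3$ and girth greater than $2\log_2\kappa+2$. In a binary subtree of depth $h$, give the edges at depth $j$ length $2^{(j-h)/2}/4$. The cost is at most $14\cdot2^h$, and $|N[T]|\ge(d-1)2^h$ for $h\le\log_2\kappa$. With (2), this gives $b\asymp d\kappa$.

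**Square lattices.** In a box of side $2^h$, connect the lower left corner of each dyadic square to that of its parent square. Lemma 1(b) below gives a spanning tree of cost at most $4h^24^h$. Hence $c\min\{p,\kappa/\log^2\kappa\}\le b\le5(\kappa+1)$. A Dirichlet lattice Laplacian has $\kappa\asymp p$. At that level of conditioning, order $p/\log^2p$ observations are necessary, although the graph is known and has degree four.

**Hidden blocks.** For one arbitrary block of size $k$ among independent variables, the structure imposed by Yang et al. (2023), we have $\ell=k-1$. The rate is $\sqrt{k\log(ep/k)/n}$, with no eigenvalue assumption. For hidden paths or cycles, $\ell\le2$, and the rate $\sqrt{(k+\log p)/n}$ is the same as if the graph were known.

## 4. Application to Linear Discriminant Analysis

Consider two Gaussian classes with covariance $\Sigma$ and known mean difference $\mu$. Using $\hat\Theta$ in place of $\Theta$ multiplies their standardized separation by
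$$\frac{\mu^\top\hat\Theta\mu}{(\mu^\top\hat\Theta\Sigma\hat\Theta\mu)^{1/2}(\mu^\top\Theta\mu)^{1/2}}.$$
As in Bickel and Levina (2004), the Kantorovich inequality shows that the minimum over $\mu$ is $1/\cosh\delta^*$. Here $2\delta^*$ is the logarithm of the ratio of the extreme eigenvalues of $\hat\Theta\Sigma$.

**Corollary 1** Theorems 1–4 remain true for the loss $\min\{1,\delta^*\}$.

The same sample sizes therefore determine when one estimated matrix gives nearly optimal discrimination for all mean differences simultaneously.

## 5. Discussion

For a known Gaussian graph, the degree governs the well-conditioned problem and the component size governs the unrestricted problem. Formula (1) describes the whole transition between them, up to logarithms.

We have not optimized the factor $\log^5p$. Theorem 3 does not cover covariance graphs or $\kappa<k^2$, and its estimator is not efficient in general. All results assume exact zeros and Gaussian data.

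## Appendix

### A.1. Two Facts about Trees

**Lemma 1** (a) For $s>0$, the vertices of a rooted tree $T$ can be covered by at most $1+2w(T)/s$ subtrees of cost at most $s$. In particular, $|N[T]|\le(1+2w(T)/s)\,b(G,s)$.

(b) Suppose a rooted graph is a union of paths with $d_1,d_2,\dots$ edges, and every vertex can be reached from the root along parts of at most $h$ of these paths. Then it has a spanning tree of cost at most $h\sum_td_t^2$.

*Proof.* (a) Take optimal lengths and give edge $e$ weight $1/r_e$. A depth-first tour has weight $2w(T)$. Follow the tour for as long as the accumulated weight is at most $s$, skip the next edge, and start a new segment. Every segment except the last, together with its skipped edge, weighs more than $s$. Each segment traces a subtree. Rooted at its vertex nearest the original root, this subtree costs at most $s$.

(b) Give the edges of path $t$ length $1/(hd_t)$, keeping the smallest value if an edge receives several. All vertices are then within distance one of the root. Take a shortest-path tree. ∎

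### A.2. Lower Bounds

We use the standard testing bound (Tsybakov, 2009, Chapter 2). Suppose $M\ge2$ models are $s$-separated in a pseudometric, and their pairwise Kullback–Leibler divergences are at most $c\log M$. Then every estimator errs by at least $s/2$, with probability at least $c$, under one of them.

All matrices in each family below have the same determinant. Their separation in $\delta^*$ is therefore at least half their separation in $\delta$. Since also $\min\{1,\delta^*\}\le\delta$, Corollary 1 follows along with the theorems. It suffices to treat finite $\kappa$.

*The construction.* Let $T$ have root $o$ and cost at most $\kappa/100$. Write $\bar v$ for the parent of $v$, and $r_v$ for the optimal length of the edge $v\bar v$. Define coordinates $y$ by
$$y_o=x_o,\qquad y_v=(x_v-x_{\bar v})/\sqrt{r_v}\quad(v\in T\setminus o),\qquad y_u=x_u\quad(u\notin T).$$
Assign also to each $u\notin T$ a parent $\bar u\in T$. For $\theta\in\mathbb R^p$ with $\theta_o=0$ and $\|\theta\|\le\eta\le1/12$, define $\Omega_\theta$ by
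$$x^\top\Omega_\theta x=y_o^2+\sum_{v\ne o}(y_v-\theta_vx_{\bar v})^2=\|(I-B_\theta)y\|^2.$$
Its graph is contained in the union of $T$ and the edges $u\bar u$ with $\theta_u\ne0$.

For $v\in T$ we have $x_v=a_v^\top y$, where $(a_v)_o=1$ and $\|a_v\|^2\le2$. Consequently $I-B_\theta$ is unit triangular when parents precede children, and
$$B_\theta e_o=\theta,\qquad B_\theta^\top e_o=0,\qquad\|B_\theta\|_F\le\sqrt2\eta.$$

We check Assumption 3. Let $D=\operatorname{diag}(\Omega_0)$. Then $\Omega_0\preceq2D$, and
$$\sum_{v\in T}D_{vv}(\Omega_0^{-1})_{vv}\le2\{1+2w(T)\}.$$
So $D^{-1/2}\Omega_0D^{-1/2}$ has condition number at most $4+8w(T)\le12w(T)$ if $T$ has an edge, and one otherwise. In both cases this is at most $\kappa/2$. Every $\Omega_\theta$ lies between $(1-\sqrt2\eta)^2\Omega_0$ and $(1+\sqrt2\eta)^2\Omega_0$, and the ratio of these factors is below two. A common diagonal rescaling therefore makes all $\Omega_\theta$ satisfy Assumption 3. It changes neither losses nor divergences.

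In the coordinates $y$, the matrices $A_\theta=(I-B_\theta)^\top(I-B_\theta)$ have eigenvalues in $[1/2,2]$ and satisfy $\|A_\theta-I\|_F\le C\eta$. The divergences are thus at most $Cn\eta^2$ in either model. Moreover, $A_\theta e_o=e_o-\theta+B_\theta^\top\theta$. If $\|\theta-\theta'\|\ge\eta/2$, it follows that
$$\|A_\theta-A_{\theta'}\|\ge\eta/2-2\sqrt2\eta^2\ge\eta/4,$$
and hence $\delta(\Omega_\theta,\Omega_{\theta'})\ge c\eta$. Taking $\eta=c\min\{1,\sqrt{\log M/n}\}$, any $M\ge2$ admissible vectors that are $\eta/2$-separated give the lower bound
$$c\min\{1,\sqrt{\log M/n}\}.\tag{5}$$

*Theorems 1 and 2.* By Lemma 1(a), we can choose $T$ with $|N[T]|\ge b/201$. Give each outside neighbour an adjacent parent, and let $\theta$ be supported on $N[T]\setminus o$. A volume argument gives $M\ge2^{|N[T]|-1}$. The diagonal matrices $I-\eta e_je_j^\top$ give (5) with $M=p$, which also covers the case $|N[T]|=1$. This proves the lower bound of Theorem 1. Theorem 2's lower bound follows because $b=k$ when $\kappa\ge k^2$.

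*Theorem 3.* The term $k$ is already accounted for. By Lemma 1(a), some $G\in\mathcal G$ has a subtree $T$ of cost at most $\kappa/100$ with at least $\ell'=\lceil\ell/201\rceil$ outside neighbours. Put $g=\lfloor p/(2\ell')\rfloor$. If $k>p/2$ or $g<16$, then $\ell\log(ep/\ell)\le Ck$ and we are done.

Otherwise, take $\ell'$ disjoint groups of $g$ vertices outside $T$. Give all members of group $j$ a parent adjacent to the $j$th outside neighbour. Let $\theta$ have one entry $\eta/\sqrt{\ell'}$ in each group. Every such choice is admissible, because $\mathcal G$ is closed under relabeling. A greedy selection yields
$$M\ge g^{\ell'}/(2^{\ell'}g^{\ell'/2})\ge g^{\ell'/4}$$
choices that differ pairwise in at least half of the groups. Since $\log M\ge c\ell\log(ep/\ell)$, (5) completes the proof. ∎

### A.3. The Variance Bound

In this subsection $2\le\kappa\le p^2$ and $b=b(G,\kappa)$.

**Lemma 2** Let $(Y_t)$ be a stationary reversible Markov chain that stays in place or moves along edges of $G$. Let $\tau$ be independent of the chain, with $\Pr(\tau\ge t)=q^t$ and $q=\kappa/(1+\kappa)$. Then
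$$\mathrm E\,|N[\{Y_0,\dots,Y_\tau\}]|\le Cb\log^3p.$$

*Proof.* Let $P$ be the transition matrix and $\pi$ the stationary law. The Varopoulos–Carne bound states that
$$P^t(i,j)\le2\sqrt{\pi_j/\pi_i}\,\exp\{-\operatorname{dist}(i,j)^2/(2t)\}.$$
Hence $\Pr\{\operatorname{dist}(Y_0,Y_t)\ge u\}\le2pe^{-u^2/(2t)}$, and so $\mathrm E\operatorname{dist}(Y_0,Y_t)^2\le Ct\log p$.

Condition on $\tau$, and let $h$ be its number of binary digits. For $1\le t\le\tau$, obtain $t^-$ by deleting the lowest nonzero binary digit of $t$. Join $Y_{t^-}$ to $Y_t$ by a shortest path. We have $\sum_t(t-t^-)\le h\tau$. Lemma 1(b) therefore gives a tree containing all visited vertices, with conditional expected cost at most $Ch^2\tau\log p$. Since $\mathrm E\,h^2\tau\le C\kappa\log^2\kappa$, Lemma 1(a) with $s=\kappa$ proves the claim. ∎

**Lemma 3** Let $A$ be any invertible matrix, and let $V_i=\operatorname{span}\{Ae_u:u\in N[i]\}$. There are matrices $F_1,\dots,F_p$ such that $F_i$ is the identity on $V_i$ and, with $\beta=Cb\log^3p$,
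$$\|F_i\|_F^2\le\beta\ \text{ for all }i,\qquad\|F_i-F_j\|_F^2\le\beta/\kappa\ \text{ for all edges }ij.$$

*Proof.* Restrict $F_i$ to the compact convex set of matrices $0\preceq F_i\preceq I$ that are the identity on $V_i$. Fix nonnegative weights $\mu_i$ on vertices and $\nu_{ij}$ on edges, with total mass one. By the minimax theorem, it suffices to find $F$ with
$$\Psi(F):=\sum_i\mu_i\|F_i\|_F^2+\kappa\sum_{\{i,j\}}\nu_{ij}\|F_i-F_j\|_F^2\le\beta.$$

Put $\pi_i=(\mu_i+\sum_j\nu_{ij})/Z$, where the normalizing constant satisfies $Z\le2$. Let $P_{ij}=\nu_{ij}/(Z\pi_i)$ for $j\ne i$, and put the remaining probability on $P_{ii}$. States with $\pi_i=0$ stay in place. This chain is reversible. With $\langle F,F'\rangle_\pi=\sum_i\pi_i\operatorname{tr}(F_iF_i')$,
$$\Psi(F)\le2\{\langle F,F\rangle_\pi+\kappa\langle F,(I-P)F\rangle_\pi\}=2(1+\kappa)\langle F,(I-qP)F\rangle_\pi.$$

Let $\Pi_s$ be the orthogonal projection onto $V_{Y_s}+\dots+V_{Y_\tau}$, with $\Pi_s=0$ if $\tau<s$. Choose
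$$F_i=\mathrm E(\Pi_0\mid Y_0=i).$$
This choice is admissible. By the Markov property and the lack of memory of $\tau$,
$$((I-qP)F)_i=\mathrm E(\Pi_0-\Pi_1\mid Y_0=i)\succeq0.$$
Using $F_i\preceq I$ and then stationarity,
$$\langle F,(I-qP)F\rangle_\pi\le\sum_i\pi_i\operatorname{tr}((I-qP)F)_i=(1-q)\sum_i\pi_i\operatorname{tr}F_i.$$
The last sum is the expectation in Lemma 2, and $(1+\kappa)(1-q)=1$. ∎

**Lemma 4** Let $K\in\mathcal L_G$ be positive definite with condition number at most $4\kappa$, and let $A$ be invertible. Every Frobenius-orthonormal basis $(E_a)$ of $\mathcal E=A\mathcal L_GK^{-1/2}$ satisfies
$$\sum_aE_a^\top E_a\preceq\Lambda I,\qquad\Lambda=Cb\log^4p.$$

*Proof.* Scale so that $\|K\|=1$. With $F_i$ from Lemma 3, define
$$\mathcal F(W)=\sum_iF_iWK^{1/2}e_ie_i^\top K^{-1/2}.$$
If $W=A\Delta K^{-1/2}\in\mathcal E$, then $WK^{1/2}e_i=A\Delta e_i\in V_i$. Thus $\mathcal F$ is the identity on $\mathcal E$.

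Now let $W$ have independent standard normal entries. Its projections onto $\mathcal E$ and $\mathcal E^\perp$ are independent. For a unit vector $v$ and $x=K^{-1/2}v$, we obtain
$$\sum_a\|E_av\|^2\le\mathrm E\|\mathcal F(W)v\|^2=\sum_{i,j}x_ix_jK_{ij}\operatorname{tr}(F_iF_j).\tag{6}$$
Here $x^\top Kx=1$ and $\|x\|^2\le4\kappa$.

Append the coordinate $(2\beta-\|F_i\|_F^2)^{1/2}$ to $F_i$, and call the resulting vector $f_i$. Then $\|f_i\|^2=2\beta$. Also $\|f_i-f_j\|^2\le2\beta/\kappa$ on edges, because $t\mapsto(2\beta-t^2)^{1/2}$ is 1-Lipschitz on $[0,\sqrt\beta]$. As $K\succeq0$, the right side of (6) is at most
$$\sum_{i,j}x_ix_jK_{ij}\langle f_i,f_j\rangle=2\beta-\frac12\sum_{i,j}x_ix_jK_{ij}\|f_i-f_j\|^2.\tag{7}$$

Let $\gamma_i=\langle g,f_i\rangle$ for a standard Gaussian vector $g$, and let $M$ be the maximum of $|\gamma_i-\gamma_j|$ over edges. Then $\mathrm EM^2\le C\beta\log p/\kappa$. The function
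$$\phi(t)=\sum_{i,j}x_ix_jK_{ij}\cos\{t(\gamma_i-\gamma_j)\}$$
is the quadratic form of $K$ at a complex vector of norm $\|x\|$. So $|\phi|\le4\kappa$, and the frequencies of $\phi$ are at most $M$. Bernstein's inequality for functions of exponential type (Boas, 1954, Chapter 11) gives $|\phi''(0)|\le M^2\sup|\phi|$. The last sum in (7) equals $-\mathrm E\phi''(0)$, so its absolute value is at most $C\beta\log p$. ∎

### A.4. Upper Bounds in Theorems 1 and 2

We use three standard facts. First, the Gaussian singular value bounds (Davidson and Szarek, 2001) imply the following for any $M$ fixed sets of size at most $s$ and any $t\ge1$. With probability at least $1-e^{-t}$,
$$\max_U\delta(S_{UU},\Sigma_{UU})\le C\sqrt{(s+\log M+t)/n}.\tag{8}$$
Applied to the components of $G$, this proves the upper bound of Theorem 2, and that of Theorem 1 when $\kappa\ge k^2$. From now on $\kappa<k^2\le p^2$.

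Second, a centered Gaussian matrix $Z$ with dimensions at most $p^2$ satisfies (Tropp, 2015, Theorem 4.1.1)
$$\mathrm E\|Z\|^2\le C\log p\cdot\max\{\|\mathrm EZZ^\top\|,\|\mathrm EZ^\top Z\|\}.\tag{9}$$

Third, let $\Gamma,\Gamma'$ be independent standard Gaussian $p\times m$ matrices, and put $W=\Gamma\Gamma^\top/m-I$. Every linear map $\mathcal A$ into a normed space satisfies
$$\mathrm E\|\mathcal A(W)\|\le(2/m)\,\mathrm E\|\mathcal A(\Gamma\Gamma'^\top)\|.\tag{10}$$
This decoupling inequality follows from Jensen's inequality, since $\Gamma\Gamma^\top-\Gamma'\Gamma'^\top$ has the law of $\Gamma\Gamma'^\top+\Gamma'\Gamma^\top$.

**Lemma 5** Take $K$, $(E_a)$ and $\Lambda$ as in Lemma 4. Suppose that $\epsilon:=\log p\,\sqrt{\Lambda/m}\le1$.

(a) The matrix $H_{aa'}=\operatorname{tr}\{E_a^\top(I+W)E_{a'}\}$ satisfies $\mathrm E\|H-I\|\le C\epsilon$.

(b) Let $\xi_a=\operatorname{tr}(R_1^\top WR_2E_a)$, where $\|R_1\|,\|R_2\|\le\sqrt2$. Let $\mathcal T$ be a fixed linear map into $\mathcal E_0=K^{-1/2}\mathcal L_GK^{-1/2}$ with $\|\mathcal Tu\|_F\le\|u\|$. Then $\mathrm E\|\mathcal T\xi\|\le C\epsilon$.

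*Proof.* (a) Let $g_s$ be column $s$ of $\Gamma$, and let $M_s$ have columns $E_a^\top g_s$. Then
$$H=m^{-1}\sum_sM_s^\top M_s,\qquad\mathrm EM_s^\top M_s=I,\qquad\mathrm EM_sM_s^\top\preceq\Lambda I.$$
By (9), $\mathrm E\|M_s\|^2\le C\Lambda\log p$. Define $M_s'$ from $\Gamma'$ in the same way. Given $\Gamma$, the matrix $\sum_sM_s^\top M_s'$ is Gaussian. Its two variance parameters are at most $m\Lambda\|H\|$ and $\sum_s\|M_s\|^2$. Now (9) and (10) give
$$\mathrm E\|H-I\|\le C\epsilon(2+\mathrm E\|H-I\|)^{1/2},$$
which proves (a).

(b) By (10), we may replace $W$ by $\Gamma'\Gamma^\top/m$. Given $\Gamma$, the vector $\xi$ is then centered Gaussian with covariance at most $\sigma^2I$, where
$$\sigma^2=2m^{-2}\max\{\|\Gamma^\top R_2E\|_F^2:\ E\in\mathcal E,\ \|E\|_F=1\}.$$
This is a convex function of $R_2^\top\Gamma$, whose columns have covariance at most $2I$. Add independent Gaussian noise to raise that covariance to $2I$. Jensen's inequality and (a) give $\mathrm E\sigma^2\le4\,\mathrm E\|H\|/m\le C/m$.

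Expand the symmetric matrix $\mathcal T\xi$ in an orthonormal basis of $\mathcal E_0$ that diagonalizes its conditional covariance. Lemma 4 with $A=K^{-1/2}$ gives $\mathrm E\{(\mathcal T\xi)^2\mid\Gamma\}\preceq\sigma^2\Lambda I$. Apply (9). ∎

*One round of Algorithm 1.* We may assume that $\epsilon$ is below a small constant, since otherwise the bound of Theorem 1 exceeds one. Call $K$ *good* in round $j$ if
$$\tfrac12(\Omega+2^{-j}I)\preceq K\preceq2(\Omega+2^{-j}I).$$
A good $K$ has condition number at most $4\kappa$, and $R=\Omega^{1/2}K^{-1/2}$ has norm at most $\sqrt2$. Put $z_j=\|K^{-1/2}(\hat\Omega-\Omega)K^{-1/2}\|$. We claim that, conditionally on a good $K$,
$$\mathrm E\min\{1,z_j\}\le C\epsilon.\tag{11}$$

In the covariance model, the normalized error is the orthogonal projection of $R^\top WR$ onto $\mathcal E_0$. Lemma 5(b), with $A=K^{-1/2}$ and $R_1=R_2=R$, gives (11).

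In the precision model, identify $\Delta\in\mathcal L_G$ with the coordinates of $E=\Sigma^{1/2}\Delta K^{-1/2}$ in an orthonormal basis $(E_a)$. The map to $K^{-1/2}\Delta K^{-1/2}=R^\top E$ increases Frobenius norms by at most $\sqrt2$. Write $S_t=\Sigma^{1/2}(I+W_t)\Sigma^{1/2}$. Let $H_t$ be the matrix of Lemma 5(a) for $W_t$, and put $(\xi_t)_a=-\operatorname{tr}(R^\top W_tE_a)$. For the coordinates $u_t$ of $\Omega_t-\Theta$, equation (3) becomes
$$u_t=L_tu_{t-1}+H_0^{-1}\xi_t,\qquad L_t=H_0^{-1}(H_0-H_t).$$
Therefore
$$u_{t_0}=L_{t_0}\cdots L_1u_0+\sum_{t=1}^{t_0}L_{t_0}\cdots L_{t+1}H_0^{-1}\xi_t,\qquad\|u_0\|^2=\operatorname{tr}(\Theta K^{-1})\le2p.$$

The event $\|H_0-I\|>1/10$ has probability at most $C\epsilon$. Condition on an $H_0$ outside this event. Then
$$\rho:=\mathrm E(\|L_t\|\mid H_0)\le\tfrac{10}9(\|H_0-I\|+C\epsilon)\le\tfrac12.$$
The factors multiplying $\xi_t$ come from other batches and are independent of it. Applying Lemma 5(b) to each term gives
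$$\mathrm E(z_j\mid H_0)\le2\sqrt p\,\rho^{t_0}+C\epsilon\sum_t\rho^{t_0-t}\le2\rho+C\epsilon.$$
Averaging over $H_0$ proves (11).

*Combining the rounds.* The initial matrix $K=I$ is good. A good $K$ in round $j$ satisfies $K\preceq4(\Omega+2^{-j-1}I)$, so the next one is good whenever $z_j\le1/8$. In the last round, a good $K$ satisfies $K\preceq4\Omega$, and hence $\delta(\hat\Omega,\Omega)\le\min\{1,8z_J\}$. By (11) and Markov's inequality, the risk is at most $C(J+1)\epsilon$. Finally, $J+1\le C\log p$, $m\ge cn/\log^2p$ and $\Lambda=Cb\log^4p$, which gives the bound $C(\log p)^5\sqrt{b/n}$. ∎

### A.5. Upper Bound in Theorem 3

The next lemma is of a type known from the study of spanning trees with many leaves (Kleitman and West, 1991).

**Lemma 6** Let $G$ be a component, with at least three vertices, of a subgraph of a member of $\mathcal G$. There is a set $V$ of at most $10\ell$ vertices such that all other vertices have degree two and form at most $2\ell$ paths.

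*Proof.* Take a spanning tree with as many leaves as possible. It has at most $\ell$ leaves, so its set $V_0$ of vertices of degree other than two has size at most $2\ell$. The tree consists of fewer than $2\ell$ paths between these vertices. Let $V$ contain the vertices within tree distance two of $V_0$.

Suppose that $u\notin V$ lies on an edge $uv$ outside the tree. The tree path from $u$ to $v$ starts $u,u',u''$, where $u'$ and $u''$ have degree two. Insert $uv$ and delete $u'u''$. If $v\ne u''$, this creates two leaves and destroys at most one. If $v=u''$, it creates one and destroys none. Both cases contradict maximality. ∎

**Lemma 7** Let $\Theta$ be a candidate, $D$ a diagonal sign matrix and $\epsilon\le1/10$. If $\delta(\Sigma_{UU},(D\Sigma D)_{UU})\le\epsilon$ whenever $|U|\le18\ell$, then $\delta(\Sigma,D\Sigma D)\le7\epsilon$.

*Proof.* It suffices to consider one component with at least three vertices. Extend each path of Lemma 6 by its two edges into $V$. Call an edge *cut* if $D$ has opposite signs at its ends. Let $U$ consist of $V$ and the ends of the first and last cut edges on each extended path. Then $|U|\le18\ell$.

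Write $\Theta=\Theta_0+\Theta_1+\Theta_2$. Here $\Theta_0=(\Theta+D\Theta D)/2$, the matrix $\Theta_1$ contains the cut edges with both ends in $U$, and $\Theta_2$ contains the other cut edges. Thus $D\Theta D=\Theta_0-\Theta_1-\Theta_2$.

Recall a fact about a positive definite matrix and a bipartition with largest canonical correlation $\rho$. The untruncated Thompson distance from the matrix to its sign-flipped version is $\log\{(1+\rho)/(1-\rho)\}$. In particular, a matrix and its inverse have the same $\rho$.

Each edge of $\Theta_2$ joins two path segments that are bounded by consecutive cut edges. Such a segment $\sigma$ is a diagonal block of $\Theta_0$. By the Markov property, the canonical correlation between $\sigma$ and its complement equals that between the ends of $\sigma$ and their outside neighbours. These are at most four variables, and the two groups have opposite signs. The hypothesis therefore bounds this correlation by $\epsilon/2$. It follows that
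$$\|\Theta_{\sigma\sigma}^{-1/2}\Theta_{\sigma\sigma'}\Theta_{\sigma'\sigma'}^{-1/2}\|\le\epsilon/2$$
for adjacent segments. Each segment meets two cut edges, so $\pm\Theta_2\preceq\epsilon\Theta_0$.

Define the Schur complement on $U$ by $z^\top\mathrm{Sc}(A)z=\min\{x^\top Ax:x_U=z\}$, and put $A_0=\mathrm{Sc}(\Theta_0)$. The hypothesis gives $\mathrm{Sc}(\Theta)\preceq e^\epsilon\,\mathrm{Sc}(D\Theta D)$. Since $\Theta_1$ is supported on $U\times U$,
$$(1-\epsilon)A_0+\Theta_1\preceq e^\epsilon\{(1+\epsilon)A_0-\Theta_1\}.$$
Hence $\Theta_1\preceq2\epsilon A_0$. The reverse comparison gives the same bound for $-\Theta_1$. Extended by zeros, $A_0\preceq\Theta_0$. Thus $\pm(\Theta_1+\Theta_2)\preceq3\epsilon\Theta_0$, and the distance is at most $\log\{(1+3\epsilon)/(1-3\epsilon)\}\le7\epsilon$. ∎

*Proof of the upper bound.* Let $\Theta'$ be the selected candidate, and put $\epsilon=\varrho(\Theta)+n^{-1/2}$. By (8),
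$$\mathrm E\epsilon\le C\sqrt{(k+\ell\log(ep/\ell))/n}.$$
We show that the loss is at most $59\epsilon$, and may assume $\epsilon<1/59$.

Write $Q'=Q(\Theta')$, and let $Q''$ be the common refinement of $Q(\Theta)$ and $Q'$. On sets of size at most $18\ell$, the matrices $\Sigma$ and $\Sigma'$ are within distance $2\epsilon$. If $D$ is constant on the cells of $Q'$, then $D\Sigma'D=\Sigma'$. Lemma 7, applied with $4\epsilon$, gives $\delta(\Sigma,D\Sigma D)\le28\epsilon$. The average of $D\Sigma D$ over these signs is $\mathcal B_{Q'}(\Sigma)=\mathcal B_{Q''}(\Sigma)$. Therefore
$$\delta(\Sigma,\mathcal B_{Q''}(\Sigma))\le28\epsilon.$$
By symmetry, the same holds for $\Sigma'$.

Both $\mathcal B_{Q''}(\Sigma)$ and $\mathcal B_{Q''}(\Sigma')$ are within $\epsilon$ of $\mathcal B_{Q''}(S)$, because (4) checks each candidate on its own blocks. So $\delta(\Sigma,\Sigma')\le58\epsilon$. Finally, $\delta(\mathcal B_{Q'}(S),\Sigma')\le\epsilon$. ∎

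### A.6. Proof of Theorem 4

Put $\zeta=C_1\sqrt{\log p/n}$. We may assume $\zeta\sqrt\ell\le1/16$, since otherwise the bound exceeds one. Apply (8) to all pairs and to the true components. With probability at least $1-1/p$, all sample correlations are accurate to within $\zeta$, and each component has loss at most $C\sqrt{(k+\log p)/n}$.

Delete from the true forest all edges with absolute correlation at most $2\zeta$, and let $Q_0$ be the resulting partition. On the above event, $Q_0$ refines $Q$, and $Q$ refines the true components.

Contracting the cells of $Q_0$ gives a forest of degree at most $\ell$. Its adjacency matrix $A$ has norm at most $2\sqrt\ell$. Correlations multiply along the paths of a Gaussian forest. By the Markov property, cells at distance $j$ therefore have canonical correlation at most $(2\zeta)^j$. With $\Sigma_0=\mathcal B_{Q_0}(\Sigma)$, this gives
$$\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|\le\sum_{j\ge1}(2\zeta\|A\|)^j\le8\zeta\sqrt\ell.$$
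The map $\mathcal B_Q$ preserves the semidefinite order and fixes $\Sigma_0$. Hence $\delta(\mathcal B_Q(\Sigma),\Sigma)\le C\zeta\sqrt\ell$. Adding the sampling error on the true components completes the proof. ∎
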